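# Estimating the Loops of a Vicinity Graph: A Cubic Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological link predictors compute an extended persistence diagram for every candidate pair of nodes. We ask how much of the input such a computation has to read. For a graph with $m$ edges and a filter in $[0,1]$, we approximate the diagram of loops within 1-Wasserstein distance $\varepsilon m$ using $O(\varepsilon^{-3})$ edge samples and local queries. Our main result is a matching lower bound whenever $m\ge\varepsilon^{-3-\delta}$, for any fixed $\delta>0$. We also show that an error of a small constant times $(m/\log m)^{2/3}$ requires $\Omega(m)$ queries. Both lower bounds hold on graphs of maximum degree three that are known in advance, and for the two-target distance filter with suitably chosen edge weights. Persistence images obey a similar cubic law at high resolution. In contrast, the ordinary 0-dimensional diagram needs only $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ queries.

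## 1. Introduction

Many learning tasks on graphs require a structural feature for each of a large number of node pairs. In link prediction, Yan et al. (2021) describe a pair by the loops in its *vicinity graph*, the subgraph induced on the intersection of the two $k$-hop neighborhoods. They filter this graph by the sum of the distances to the two targets, compute its extended persistence diagram, and pass a persistence image to a neural network.

The cost of this feature is paid once per pair. For $n$ nodes and $m$ edges, Yan et al. give an $O(nm)$ algorithm, and dynamic trees give $O(m\log n)$. Little more can be gained while the whole input is read. A learning model, however, uses the diagram only at a finite resolution. It is therefore natural to ask how many nodes and edges must be inspected at a given accuracy.

Two costs appear. At resolution $\varepsilon$ the diagram has about $\varepsilon^{-2}$ cells, which calls for about $\varepsilon^{-2}$ sampled points. A point is not stored anywhere in the input, and locating it takes a search of size about $\varepsilon^{-1}$. One might hope that a single search could supply many points. We show that this works for connected components and fails for loops, where the two costs multiply.

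This paper makes three contributions. In each, the filter takes values in $[0,1]$.

- We prove that approximating the loop diagram within 1-Wasserstein distance $\varepsilon m$ takes $\Omega(\varepsilon^{-3})$ queries when $m\ge\varepsilon^{-3-\delta}$ for a fixed $\delta>0$. The bound allows adaptivity, randomization and unlimited preprocessing of the unfiltered graph.
- We give an $O(\varepsilon^{-3})$-query algorithm for graphs of arbitrary degree, assuming that uniform edges can be sampled. Together with a second lower bound, this places the smallest additive error attainable with $o(m)$ queries at $m^{2/3}$, up to a logarithmic factor.
- We show that the cost of a persistence image is cubic in its resolution, for high resolution, small error and large graphs. We also show that the 0-dimensional diagram has nearly quadratic cost.

**Outline.** Section 2 reviews earlier work. Section 3 defines the problem and states the results. Sections 4 and 5 present the algorithm and the hard graph. Complete proofs are in the appendix.

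## 2. Related Work

**Computing extended persistence.** Extended persistence is due to Cohen-Steiner et al. (2009). On graphs it can be computed exactly in $O(m\log n)$ time with mergeable trees (Agarwal et al., 2006; Georgiadis et al., 2011). Link-cut implementations of the algorithm of Yan et al. achieve the same bound (Zhang et al., 2022; Dey et al., 2023). Yan et al. (2022) split the computation into independent pairing problems, an idea they describe as folklore, and train a network to approximate the answers. We use a decomposition of the same kind. All these methods read the entire input.

**Topology from few queries.** Chazelle et al. (2005) estimate component counts and minimum spanning tree weights by truncated searches. We borrow their observation that few components can be large. Elek (2010) shows that real Betti numbers of bounded-degree complexes are testable. Subsampling has been analyzed for point clouds (Chazal et al., 2015; Cao & Monod, 2022). The closest recent work is by Xin (2026), who studies the quantum and randomized query complexity of summary statistics of graph zigzags given as adjacency snapshots. To our knowledge, the query complexity of approximating the whole loop diagram had not been determined.

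**Techniques.** Our estimators use multilevel Monte Carlo (Giles, 2008) and the standard dyadic bound on transport cost (see Weed & Bach, 2019). Our lower bound hides parities in a graph, as in Cai et al. (1992). It also uses sparse linear constraints with few local dependencies, as in Bogdanov et al. (2002). The main new step is a family of heavily overlapping long cycles whose parities cannot be read at a shared cost.

## 3. Approximating Extended Persistence

### 3.1 Diagrams and Images

Let $G=(V,E)$ be a simple graph with $m$ edges and no isolated nodes, and let $f:V\to[0,1]$. For an edge or a node set, $\mathrm{lo}$ and $\mathrm{hi}$ denote its smallest and largest filter values. Write $G[a,b]$ for the subgraph induced by $f^{-1}([a,b])$, and $\beta$ for the dimension of the cycle space. Logarithms are to base two.

The *loop diagram* $D$ records the classes that are born in the ascending filtration of $H_1$ and die in the descending one. We write the smaller coordinate first and regard $D$ as a counting measure on $\Delta=\{(a,b):0\le a\le b\le1\}$. A unit mass at $p$ is written $\langle p\rangle$. The kernel of $H_1(G[0,b])\to H_1(G,G[a,1])$ is the cycle space of $G[a,b]$, so

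$$D\big([a,1]\times[0,b]\big)=\beta(G[a,b]).\tag{1}$$

These counts determine $D$ by inclusion–exclusion.

For a finitely supported signed measure $\nu$, let $\|\nu\|_W=\sup_g\int g\,d\nu$. Here $g$ ranges over the functions on $\Delta$ that are 1-Lipschitz in $\ell_\infty$ and vanish on the diagonal. By Kantorovich–Rubinstein duality, $\|D-D'\|_W$ is the usual 1-Wasserstein distance between diagrams (see Bubenik & Elchesen, 2022).

For the *persistence image* (Adams et al., 2017), divide the unit square into $R\times R$ pixels. We use linear weights and a bandwidth of one pixel. With $\xi$ a standard planar Gaussian, the entry for pixel $P$ is given by

$$\Phi(a,b)_P=(b-a)\Pr\big[(a,b-a)+\xi/R\in P\big],\qquad PI_R(\nu)=\int\Phi\,d\nu .$$

### 3.2 Query Models

A *local algorithm* knows $m$ and the node set $\{1,\dots,n\}$. With one query it may draw a uniform edge, or obtain the degree, the $i$-th neighbor, or the filter value of a node.

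An *informed algorithm* knows all of $G$ and pays only for filter values. It can simulate any local algorithm.

Our upper bounds are for local algorithms, and our lower bounds are for informed ones. An algorithm must succeed with probability at least $2/3$ for every filter. We count its worst-case number of queries.

**Pairwise filters.** Every input $(G,f)$ occurs in the setting of Yan et al. if edge weights may be prescribed. Give the edges of $G$ weight 1. Add nonadjacent targets $v_1,v_2$, and join each of them to every $x\in V$ with weight $1+f(x)/2$. The 1-hop vicinity graph is then $G$. An indirect path from a target to $x$ has length at least 2, so

$$d(x,v_1)+d(x,v_2)=2+f(x).$$

Our lower bounds therefore apply to the number of distances to the targets that must be evaluated.

### 3.3 Main Results

Below, $c>0$ is a sufficiently small absolute constant and $0<\delta\le1$. We take $\varepsilon,\eta\in(0,1/2]$.

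**Theorem 1 (loop diagrams).**

*(a) A local algorithm finds a diagram $\widehat D$ with $\|\widehat D-D\|_W\le\varepsilon m$ using $O(\varepsilon^{-3})$ queries.*

*(b) Suppose $\varepsilon\le c\delta$ and $m\ge\varepsilon^{-3-\delta}$. There is a graph with $m$ edges and maximum degree three on which every informed algorithm with this guarantee needs $c\,\delta^2\varepsilon^{-3}$ queries.*

*(c) For every sufficiently large $m$, there is a graph with $m$ edges and maximum degree three on which an informed algorithm needs $cm$ queries to achieve error $c\,(m/\log m)^{2/3}$.*

By (a), any error $\omega(m^{2/3})$ can be achieved with $o(m)$ queries. Thus (c) is tight up to the logarithmic factor.

**Theorem 2 (persistence images).**

*(a) A local algorithm estimates $PI_R(D)$ within $\ell_1$ error $\eta m$ using $O(R^3\eta^{-2}\log^2(1/\eta))$ queries.*

*(b) Suppose $R\ge1600$, $\eta\le c\delta$ and $m\ge R^{3+\delta}\eta^{-2}$. There is a graph with $m$ edges and maximum degree three on which every informed algorithm with this guarantee needs $c\,\delta R^3\eta^{-2}$ queries.*

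Let $D_0$ be the 0-dimensional diagram of the ascending filtration, with death time 1 for components that never die.

**Theorem 3 (components).** *A local algorithm finds a diagram within 1-Wasserstein distance $\varepsilon m$ of $D_0$ using $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ queries.*

Replacing $f$ by $1-f$ gives the same bound for the descending filtration.

## 4. A Sublinear Algorithm for the Loop Diagram

### 4.1 Truncated Pairing

Order the edges by $\mathrm{hi}$, breaking ties by node numbers. For $e=xy$ and $0\le a\le\mathrm{lo}(e)$, let $G_{e,a}$ consist of the nodes of value at least $a$ and the edges among them that precede $e$. The *volume* of a node set is the sum of its degrees in $G$.

Define $a_s(e)$ as the largest such $a$ for which, in $G_{e,a}$,

- $x$ and $y$ are connected, or
- the components of $x$ and $y$ both have volume greater than $s$.

If there is no such $a$, set $a_s(e)=-1$. Both conditions persist as $a$ decreases, and $a_1(e)\ge a_2(e)\ge\dots\ge a_\infty(e)$. Put $p_s(e)=(a_s(e),\mathrm{hi}(e))$, with the conventions $\langle(-1,b)\rangle=0$ and $\Phi(-1,b)=0$.

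The point $p_\infty(e)$ is the exact persistence point of $e$. The point $p_s(e)$ costs $O(s)$ queries and has average error $O(1/s)$.

### 4.2 The Algorithm

Let $X_0(e)=\langle p_1(e)\rangle$ and $X_j(e)=\langle p_{2^j}(e)\rangle-\langle p_{2^{j-1}}(e)\rangle$ for $j\ge1$. Let $\rho_J$ round each coordinate down to the nearest multiple of $2^{-J}$ in $[0,1)$.

> **Algorithm 1: Multilevel estimation of the loop diagram**
>
> 1. Set $J=\lceil\log(1/\varepsilon)\rceil$.
> 2. For $j=0,\dots,J$, draw $N_j=\lceil(J-j+1)^6\varepsilon^{-2}\rceil$ independent edges. Let $\nu_j$ be $m$ times the average of $X_j$ over them.
> 3. Among diagrams with at most $2m$ points on the grid $\rho_J(\Delta)$, output one closest to $\rho_J\sum_j\nu_j$ in $\|\cdot\|_W$.

**Complexity of Algorithm 1.** Step 3 makes no queries. Step 2 makes $O(\sum_j2^jN_j)=O(2^J\varepsilon^{-2})=O(\varepsilon^{-3})$ queries. Appendix A.1 shows that the expected error is $O(\varepsilon m)$.

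## 5. A Matching Lower Bound

### 5.1 The Construction

Fix a bias $0<\gamma\le1/4$ and integers

$$T\ge5,\qquad\kappa\ge2^{32},\qquad L\ge48+\frac{24\log T}{\log\kappa}.\tag{2}$$

Set

$$u=\Big\lceil\frac{T}{80\gamma^2}\Big\rceil\le\frac{T}{40\gamma^2},\qquad w=\kappa u,\qquad q=\frac{uLT}{2},\qquad h=\frac1{40T}.$$

**The template.** The multigraph $H$ has $L$ layers of $2w$ *rows* each. A row is a path with positions $0,\dots,2T$. Position 0 is its *root*, and positions $T+1,\dots,2T$ are its *ports*.

For each *color* $t\in\{1,\dots,T\}$ and each layer, choose an ordered list of $w$ distinct rows and a port on each. Lemma 7 will fix these choices.

The $i$-th *test cycle* of color $t$ uses the $i$-th chosen row of every layer. It runs from the root to the chosen port, and then takes a new edge, called a *connector*, to its root in the next layer. After the last layer it returns to the first. Test cycles of one color use disjoint rows. Each connector belongs to one test cycle, so the test cycles are linearly independent over $\mathbb F_2$.

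**Windows.** Let $I(i,j)=[0.4-ih,\ 0.6+jh]$. We identify an interval with the point of $\Delta$ given by its endpoints. Take $T$ disjoint copies of $H$, and for copy $r\in\{1,\dots,T\}$ put

$$I_{r,i}=I(i,\ 2T+2r-i),\qquad1\le i\le2T+1.$$

In copy $r$, connectors of color $t$ receive the *window* $I_{r,2t}$. Row edges receive the window $[\frac12,\frac12]$.

**The filtered graph.** Assign a *sign* $z_e\in\mathbb F_2$ to every edge of every copy, and build $(G,f)$ as follows.

1. Replace each node $x$ by two nodes $x^0,x^1$ of value $\frac12$.
2. For each edge $e=xy$ with window $[a,b]$ and each $\alpha,\alpha'\in\mathbb F_2$, add a path $x^\alpha,v,v',y^{\alpha'}$ with two new inner nodes. Set $f(v)=a$. Set $f(v')=b$ if $\alpha+\alpha'=z_e$, and $f(v')=1$ otherwise.
3. For each root $x$ of copy $r$ and each odd $i$, add a *rung*. This is a path from $x^0$ to $x^1$ whose two new inner nodes have the endpoints of $I_{r,i}$ as their values.

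The graph does not depend on the signs, and each filter value depends on at most one sign. Each copy has $5wLT$ template edges and $2wL(T+1)$ rungs, so $G$ has at most $72wLT^2$ edges.

Finally, replace each node of degree $d>3$ by a path of $d$ nodes of value $\frac12$, each taking one incident edge. This preserves every $\beta(G[a,b])$, so the analysis can ignore it. The result has maximum degree three and at most $216wLT^2$ edges. Adding a disjoint path of constant value brings the edge count to any prescribed $m\ge216wLT^2$.

### 5.2 The Hardness of the Construction

**Proposition 4.** *Assume (2) and $m\ge216wLT^2$. For a suitable template, an informed algorithm on $G$ needs more than $LT^3/(1600\gamma^2)$ queries for either of the following tasks:*

- *estimating $D$ within Wasserstein error $\gamma wT/16000$;*
- *estimating $PI_R(D)$ within $\ell_1$ error $\gamma wT^2/800$, where $R\ge320T$.*

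The *parity* of a test cycle is the sum of its signs. The proof, given in Appendix A.3, has three steps.

- Reading $q$ signs in one copy can reveal information about at most $u$ parities, even through cancellations between overlapping cycles. Each parity thus costs about $LT$ queries.
- The number of even cycles of each color in each copy controls its own $2\times2$ block of the diagram. The rungs remove its influence everywhere else. There are $T^2$ such blocks.
- We hide one bit in each block by biasing its parities by $\pm\gamma$. An accurate output reveals almost all these bits, which requires about $T^2/\gamma^2$ parities.

## 6. Conclusion

On graphs with at least $\varepsilon^{-3-\delta}$ edges, the loop diagram costs $\Theta(\varepsilon^{-3})$ queries at error $\varepsilon m$. The 0-dimensional diagram costs nearly a factor $1/\varepsilon$ less. Exact computation hides this difference, since both diagrams take near-linear time.

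Logarithmic gaps remain near $m=\varepsilon^{-3}$ and in the dependence of Theorem 2 on $\eta$. The constants are large, so the lower bounds do not apply at the 25-pixel resolution used by Yan et al. The hard instances also use prescribed edge weights. We do not claim the lower bounds for hop distance or for weights derived from Ollivier–Ricci curvature.

## Appendix

A.1 and A.2 prove the upper bounds, A.3 proves Proposition 4, and A.4 derives the lower bounds. For the upper bounds it suffices to obtain expected error $O(\varepsilon m)$ or $O(\eta m)$. Markov's inequality and a constant rescaling of the accuracy then give the stated guarantees.

### A.1 Correctness of Algorithm 1

Lemma 5 controls the truncation error, and Lemma 6 controls the sampling error. Write $D^{(s)}=\sum_e\langle p_s(e)\rangle$.

**Lemma 5.**

*(i) $D^{(\infty)}=D$.*

*(ii) For each $a\in[0,1]$, at most $2m/s$ edges satisfy $a_\infty(e)<a\le a_s(e)$.*

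*(iii) $\|D^{(s)}-D\|_W\le\sum_e(a_s(e)-a_\infty(e))\le4m/s$.*

*(iv) The point $p_s(e)$ can be computed with $O(s)$ local queries.*

*Proof.* (i) Insert the edges of $G[a,b]$ in order. Those that close a cycle are exactly the edges with $a_\infty(e)\ge a$ and $\mathrm{hi}(e)\le b$. There are $\beta(G[a,b])$ of them, so (1) applies.

(ii) Insert the edges of $G[a,1]$ in order, and track $\sum_C\min(\mathrm{vol}\,C,s)$ over the current components. This sum starts at no more than $2m$ and never increases. Each edge in question joins two distinct components of volume greater than $s$, which lowers the sum by $s$.

(iii) For the first inequality, match the two points of each edge. If only $p_s(e)$ is present, match it to the diagonal at cost at most $1\le a_s(e)+1$. The condition in (ii) is the same for every $a\in(-1,0]$. Integrating it over $(-1,1]$ gives the second inequality.

(iv) Search from $x$ along edges that precede $e$, always visiting a frontier node of largest value. Ask for the degree of a node before reading its neighbors, and stop once the visited volume exceeds $s$. This takes $O(s)$ queries.

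For every $a\le\mathrm{lo}(e)$, the component of $x$ in $G_{e,a}$ is the longest prefix of the untruncated search whose values are all at least $a$. So we either know this component completely or know that its volume exceeds $s$. Together with the same search from $y$, this decides the condition defining $a_s(e)$ for every $a$. ∎

Let $\mathcal S_i$ be the partition of $[0,1]^2$ into the $4^i$ squares on which $\rho_i$ is constant.

**Lemma 6.** *A random finitely supported signed measure $\nu$ on $\Delta$ satisfies*

$$\mathbb E\|\rho_J\nu\|_W\le\sum_{i=1}^J\Big(\sum_{S\in\mathcal S_i}\mathbb E\,\nu(S)^2\Big)^{1/2}.$$

*Proof.* The map $\rho_0$ sends every point to $(0,0)$, where an admissible $g$ vanishes. Hence $g\circ\rho_J=\sum_{i=1}^J(g\circ\rho_i-g\circ\rho_{i-1})$. The $i$-th term is constant on each square of $\mathcal S_i$ and has absolute value at most $2^{-i}$. It follows that $\|\rho_J\nu\|_W\le\sum_i2^{-i}\sum_{S\in\mathcal S_i}|\nu(S)|$. Take expectations and apply Cauchy–Schwarz. ∎

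*Proof of Theorem 1(a).* The sum of the $X_j$ telescopes, so $\sum_j\mathbb E\nu_j=D^{(2^J)}$.

For $j\ge1$, the measure $X_j(e)$ gives mass zero to every square of $\mathcal S_i$ unless some multiple $a\in[0,1)$ of $2^{-i}$ satisfies $a_{2^j}(e)<a\le a_{2^{j-1}}(e)$. By Lemma 5(ii), this has probability at most $4\cdot2^{i-j}$. Therefore

$$\sum_{S\in\mathcal S_i}\mathbb E\,X_j(e)(S)^2\le8\min(1,2^{i-j}),$$

and this also holds for $j=0$. Lemma 6 now gives

$$\mathbb E\|\rho_J(\nu_j-\mathbb E\nu_j)\|_W\le\frac{m\sqrt8}{\sqrt{N_j}}\sum_{i=1}^J\min\big(1,2^{(i-j)/2}\big)=O\Big(\frac{\varepsilon m}{(J-j+1)^2}\Big).$$

These errors sum to $O(\varepsilon m)$. Truncation costs at most $4m2^{-J}$ by Lemma 5(iii), and rounding $D^{(2^J)}$ costs at most $m2^{-J}$.

Finally, $\rho_JD$ is a candidate in Step 3. By the triangle inequality, that step at most doubles the error and adds $O(m2^{-J})$. ∎

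### A.2 Persistence Images and Components

*Proof of Theorem 2(a).* We have $\|\Phi\|_1\le1$. Two Gaussian densities with covariance $R^{-2}\mathrm{Id}$ have $L^1$ distance at most $R$ times the Euclidean distance between their means. Hence

$$\|\Phi(a,b)-\Phi(a',b)\|_1\le3R\,|a-a'|.$$

This remains true when $a'=-1$.

Let $J=\lceil\log(1/\eta)\rceil$. Put $Y_0(e)=\Phi(p_R(e))$ and $Y_j(e)=\Phi(p_{2^jR}(e))-\Phi(p_{2^{j-1}R}(e))$ for $1\le j\le J$. By Lemma 5(iii), the vector $m\sum_j\mathbb EY_j$ is within $12\eta m$ of $PI_R(D)$. Since $\|Y_j\|_\infty\le1$, the same lemma gives

$$\mathbb E\|Y_j\|_2^2\le\mathbb E\|Y_j\|_1\le24\cdot2^{-j}.$$

Estimate each $m\,\mathbb EY_j$ from $\lceil(J+1)R^22^{-j}\eta^{-2}\rceil$ fresh samples, and add the estimates. The variances of the $R^2$ entries sum to at most $24\eta^2m^2/R^2$. By Cauchy–Schwarz, the expected $\ell_1$ sampling error is $O(\eta m)$. A sample at level $j$ costs $O(2^jR)$ queries, so the total is $O((J+1)^2R^3\eta^{-2})$. ∎

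*Proof of Theorem 3.* Insert the nodes in increasing order of $f$, breaking ties by number, each with its edges to earlier nodes. Consider every set $C$ that is a component after some insertion. Let $\mathrm{next}(C)$ be the value of the node whose insertion absorbs $C$, or 1 if there is none. Put

$$\tau_C=\langle(\mathrm{lo}(C),\mathrm{next}(C))\rangle-\langle(\mathrm{lo}(C),\mathrm{hi}(C))\rangle .$$

The sets with a given earliest node form a chain that starts with a singleton. Their terms telescope to the persistence point of that node minus a diagonal point. Thus $D_0=\sum_C\tau_C$ away from the diagonal.

Let $J=\lceil\log(1/\varepsilon)\rceil$, and discard the sets of volume at least $2^J$. For any $b$, the sets with $\mathrm{hi}(C)\le b<\mathrm{next}(C)$ are disjoint, so at most $2m2^{-J}$ of them are discarded. Since $\|\tau_C\|_W\le\mathrm{next}(C)-\mathrm{hi}(C)$, integration over $b$ bounds the resulting error by $2m2^{-J}$. The remaining terms telescope to a measure of total variation at most $2n\le4m$. Rounding it by $\rho_J$ costs $O(\varepsilon m)$.

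Let $v$ be a random endpoint of a uniform edge. For $0\le j<J$, define

$$Z_j(v)=\sum_{C\ni v,\ 2^j\le\mathrm{vol}\,C<2^{j+1}}\frac{\tau_C}{\mathrm{vol}\,C}.$$

Then $2m\sum_j\mathbb EZ_j$ is the sum of the remaining terms.

To compute $Z_j(v)$, search from $v$, always visiting the earliest frontier node. The sets $C\ni v$ are exactly the prefixes of this search whose nodes all precede their frontier. So $O(2^j)$ queries suffice.

The sets $C\ni v$ form a chain with strictly increasing volumes. Hence $Z_j(v)$ has at most $2^j$ terms and total variation at most 2. A term contributes to a square $S=A\times B$ only if exactly one of $\mathrm{hi}(C)$ and $\mathrm{next}(C)$ lies in $B$. Along the chain these values are nondecreasing, and each $\mathrm{next}$ equals the following $\mathrm{hi}$. At most one term therefore contributes positively, and at most one negatively. So $|Z_j(v)(S)|\le2^{-j}$, and for every $i$,

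$$\sum_{S\in\mathcal S_i}Z_j(v)(S)^2\le2^{1-j}.$$

Use $\lceil J^32^{-j}\varepsilon^{-2}\rceil$ independent samples at level $j$. For each $i$, the variances of the combined estimate over $\mathcal S_i$ sum to $O(\varepsilon^2m^2/J^2)$. By Lemma 6, the expected error after rounding is $O(\varepsilon m)$. Finish as in Step 3 of Algorithm 1. The number of queries is $O(J^4\varepsilon^{-2})$. ∎

### A.3 Proof of Proposition 4

Lemma 7 chooses the template. Lemma 8 computes the diagram, and Lemma 9 shows that its blocks can be decoded. Lemma 10 bounds what an algorithm can learn.

A set $Q$ of edges of $H$ *exposes* a test cycle if that cycle belongs to a family of test cycles whose sum modulo 2 is contained in $Q$.

**Lemma 7.** *The rows and ports can be chosen so that no set of at most $q$ edges exposes more than $u$ test cycles.*

*Proof.* Each test cycle has one *visit* per layer, located at its chosen port. Suppose that $|Q|\le q$ and that $Q$ exposes exactly $k>u$ cycles. Their connectors all lie in $Q$, so $k\le q/L=uT/2$. We first show that many of their $kL$ visits lie close together.

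Delete from each row the edges outside $Q$, and call the resulting subpaths *pieces*. Suppose a piece avoids the root and contains a visit of an exposed cycle. Take a family that witnesses this exposure. All members of the family are exposed.

The row edge from position $i-1$ to $i$ is used by exactly those members that visit the row at a port at least $i$. If this edge is outside $Q$, their number is even. Apply this at both ends of the piece, noting that there are no visits beyond the end of the row. The family then has an even number of visits in the piece, and hence at least two.

A piece containing both the root and a port has more than $T$ edges. There are at most $q/T<kL/2$ such pieces. So more than $kL/2$ of the visits share their piece with another one.

Pair consecutive visits within each piece. This gives at least $kL/6$ disjoint pairs, joined by edge-disjoint subpaths of $Q$. Put

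$$\lambda=\frac{12q}{kL}=\frac{6uT}{k}.$$

At most $kL/12$ of these subpaths are longer than $\lambda$. Thus at least $kL/12$ disjoint pairs of visits lie on a common row within distance $\lambda$. Call any set of $k$ test cycles with this last property *crowded*.

Now choose all row lists and ports uniformly and independently. Fix $k$ test cycles, with $u<k\le uT/2$, and reveal their visits one at a time. Given the earlier visits, the next one takes any particular location with probability at most $1/(wT)$. Its layer contains at most $k$ earlier visits. It therefore falls within distance $\lambda$ of one of them with probability at most

$$\frac{k(2\lambda+1)}{wT}\le\frac{13u}{w}=\frac{13}{\kappa}.$$

In a crowded set this happens at least $kL/12$ times. Since $13\cdot2^{12}\le\sqrt\kappa$, the fixed set is crowded with probability at most

$$2^{kL}(13/\kappa)^{kL/12}\le\kappa^{-kL/24}\le(\kappa^2T)^{-k},$$

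where the last step uses (2). There are $\binom{wT}{k}\le(\mathrm e\kappa T)^k$ sets of size $k$. The probability that any of them is crowded, for any $k$ in this range, is at most $\sum_{k\ge1}(\mathrm e/\kappa)^k<1$. ∎

Fix such a template. Let $K_{r,t}$ be the number of even test cycles of color $t$ in copy $r$. With $(i,j)=(2t,\,2T+2r-2t)$, define

$$\chi_{r,t}=\langle I(i,j)\rangle-\langle I(i+1,j)\rangle-\langle I(i,j+1)\rangle+\langle I(i+1,j+1)\rangle .$$

The pairs $(i,j)$ are distinct and have even entries, so these measures have disjoint supports.

**Lemma 8.** *There is a diagram $D_*$, independent of the signs, such that $D=D_*+\sum_{r,t}K_{r,t}\chi_{r,t}$.*

*Proof.* Fix $[a,b]$ and a copy $r$. The set $A=\{i:I_{r,i}\subseteq[a,b]\}$ is an interval of integers.

The quantity $\chi_{r,t}([a,1]\times[0,b])$ is 1 if $[a,b]$ contains $I(i,j)$ but neither $I(i+1,j)$ nor $I(i,j+1)$. Otherwise it is 0. Suppose $[a,b]$ contains $I(i,j)$. Then it contains $I(i+1,j)$ exactly when $2t+1\in A$, and it contains $I(i,j+1)$ exactly when $2t-1\in A$. So this quantity is the indicator of $A=\{2t\}$.

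By (1), it suffices to show that the contribution of copy $r$ to $\beta(G[a,b])$ is a constant, plus $K_{r,t}$ if $A=\{2t\}$. We may then take $D_*$ to be the diagram when all test cycles are odd.

If $\frac12\notin[a,b]$, there are no cycles and $A$ is empty. If $a\le\frac12$ and $b=1$, the induced subgraph does not depend on the signs, and $A$ is empty or contains 1.

It remains to treat $a\le\frac12\le b<1$. Incomplete three-edge paths leave only pendant nodes, which we discard. Let $H'$ consist of the rows and those connectors whose windows lie in $[a,b]$. What remains is a subdivision of the double cover of $H'$ defined by the signs, together with the rungs indexed by $A$. Its numbers of nodes and edges do not depend on the signs. It is therefore enough to count components.

- If $A$ is empty, then $H'$ is a forest and each tree lifts to two components.
- If $A$ contains an odd index, a rung joins the two lifts of every row. The components then correspond to those of $H'$.
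- Otherwise $A=\{2t\}$ for some $t$. Each component of $H'$ is a tree or contains exactly one cycle, which is a test cycle of color $t$. In the latter case it lifts to two components if the cycle is even, and to one if it is odd.

Only the last count depends on the signs, and it equals a constant plus $K_{r,t}$. ∎

**Lemma 9.** *Let $\nu=\sum y_{r,t}\chi_{r,t}$ with real coefficients. Then $\|\nu\|_W\ge h\|y\|_1$. If $R\ge320T$, then also $\|PI_R(\nu)\|_1\ge\frac12\|y\|_1$.*

*Proof.* Let

$$g(p)=\sum_{r,t}\operatorname{sign}(y_{r,t})\max\big(0,\ h-\|p-I_{r,2t}\|_\infty\big).$$

The centers are at least $2h$ apart and at distance at least $0.1$ from the diagonal, so $g$ is admissible. It vanishes at the other three points of every block. Hence $\int g\,d\nu=h\|y\|_1$.

For the image, the $4T^2$ atoms have weights at least $0.2$. Their Gaussian centers lie in $[0.3,0.4]\times[0.2,0.4]$ and are at least $h\ge8/R$ apart in $\ell_\infty$. Assign to each center the pixels contained in its $\ell_\infty$ ball of radius $4/R$. These pixel sets are disjoint. Each covers the ball of radius $3/R$, and so holds at least $0.99$ of the mass of its Gaussian. The triangle inequality gives

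$$\|PI_R(\nu)\|_1\ge4\cdot0.2\cdot(0.99-0.01)\,\|y\|_1\ge\tfrac12\|y\|_1.\qquad∎$$

We now choose the signs at random. Draw $T^2$ independent uniform bits $\theta_{r,t}\in\{-1,1\}$. Given $\theta$, make each test cycle of color $t$ in copy $r$ even with probability $\frac12+\gamma\theta_{r,t}$, independently. Then draw the signs uniformly subject to these parities. This is possible because the test cycles are linearly independent.

The *view* of an algorithm consists of its random bits and the answers it receives.

**Lemma 10.** *If an algorithm makes at most $qT/10$ queries, the mutual information between $\theta$ and its view is at most $T^2/5$ bits.*

*Proof.* We may let the algorithm query signs directly, without repetition. We answer through a simulator that reproduces the joint law of $\theta$ and the view.

Suppose $e$ is queried in a copy where the set $Q$ has already been queried. Given $\theta$, all parities and all earlier answers, the signs are uniform on an affine space over $\mathbb F_2$. There are two cases.

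- Some sum of test cycles contains $e$ and lies in $Q\cup\{e\}$. Then $z_e$ is determined by earlier answers and the parities of those cycles. The simulator looks up these parities, all of which belong to cycles exposed by $Q\cup\{e\}$.
- No such sum exists. Then $z_e$ is not a linear combination of the constraints. It is a fair bit whatever the parities are, and the simulator tosses a coin.

By Lemma 7, at most $u$ distinct parities are looked up in a copy while it has received at most $q$ queries. Once a copy exceeds $q$ queries, the simulator looks up its $T$ bits of $\theta$ and draws the unseen parities of that copy itself. This happens for at most $T/10$ copies.

Let $H_2$ denote binary entropy. Given the past, a newly inspected parity has entropy at most 1. Given $\theta$ as well, it has entropy $H_2(\frac12+\gamma)\ge1-4\gamma^2$. So it carries at most $4\gamma^2$ bits about $\theta$. By the chain rule, the total information is at most

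$$4\gamma^2uT+T\cdot\frac T{10}\le\frac{T^2}5.\qquad∎$$

*Proof of Proposition 4.* Put $\sigma=h$ for the diagram and $\sigma=\frac12$ for the image. In both cases the permitted error is $\sigma\gamma wT^2/400$.

Given the output, choose $\widehat K\in\{0,\dots,w\}^{T^2}$ so that $D_*+\sum\widehat K_{r,t}\chi_{r,t}$, or its image, is closest to that output. By Lemmas 8 and 9, with probability at least $2/3$,

$$\|\widehat K-K\|_1\le\gamma wT^2/200.$$

Given $\theta$, the variable $K_{r,t}$ is binomial with mean $\bar K_{r,t}=w/2+\gamma w\theta_{r,t}$ and variance at most $w/4$. Also $\gamma^2w\ge\kappa T/80\ge600^2$. By Markov's inequality, with probability at least $5/6$,

$$\|K-\bar K\|_1\le3T^2\sqrt w\le\gamma wT^2/200.$$

Guess $\theta_{r,t}$ by the sign of $\widehat K_{r,t}-w/2$, breaking ties arbitrarily. A wrong guess requires $|\widehat K_{r,t}-\bar K_{r,t}|\ge\gamma w$. So with probability at least $1/2$, at most $T^2/100$ guesses are wrong.

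A Hamming ball of that radius has at most $2^{H_2(0.01)T^2}$ elements. Conditioning on whether $\theta$ lies in the ball around the guess, the entropy of $\theta$ given the view is at most

$$1+\tfrac12\big(1+H_2(0.01)\big)T^2\le1+0.55\,T^2<0.8\,T^2.$$

The view thus carries more than $T^2/5$ bits about $\theta$. By Lemma 10, the algorithm makes more than $qT/10\ge LT^3/(1600\gamma^2)$ queries. ∎

### A.4 Choice of Parameters

For Theorems 1(b) and 2(b), take

$$L=48+\lceil24/\delta\rceil,\qquad\kappa=\Big\lfloor\frac{m}{216uLT^2}\Big\rfloor .$$

In each case we check that $\kappa\ge2^{32}T^\delta$. This gives the conditions on $\kappa$ and $L$ in (2), as well as $216wLT^2\le m\le432wLT^2$.

*Proof of Theorem 1(b).* Let $\gamma=1/4$ and $T=\lfloor10^{-8}/(L\varepsilon)\rfloor$. Then $T\ge5$ because $\varepsilon\le c\delta$, and $u=\lceil T/5\rceil\le T$. We have

$$\frac{m}{216uLT^2}\ge\frac{\varepsilon^{-3-\delta}}{216LT^3}\ge2^{33}\varepsilon^{-\delta}\ge2^{33}T^\delta .$$

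The permitted error satisfies $\varepsilon m\le432\cdot10^{-8}\,wT\le\gamma wT/16000$. Proposition 4 gives a lower bound of $LT^3/100=\Omega(\delta^2\varepsilon^{-3})$. ∎

*Proof of Theorem 2(b).* Let $T=\lfloor R/320\rfloor\ge5$ and $\gamma=10^6L\eta$. Then $\gamma\le1/4$ because $\eta\le c\delta$. We have

$$\frac{m}{216uLT^2}\ge\frac{40\gamma^2R^{3+\delta}}{216\,\eta^2LT^3}\ge2^{33}T^\delta .$$

The permitted error satisfies $\eta m\le432\cdot10^{-6}\gamma wT^2\le\gamma wT^2/800$. Proposition 4 gives a lower bound of $\Omega(\delta R^3\eta^{-2})$. ∎

*Proof of Theorem 1(c).* Here take

$$\gamma=\tfrac14,\qquad\kappa=2^{32},\qquad L=48+\lceil\log m\rceil,\qquad T=\Big\lfloor\Big(\frac{m}{216\kappa L}\Big)^{1/3}\Big\rfloor .$$

For large $m$, condition (2) holds, and $u\le T$ gives $216wLT^2\le m$. The error tolerated in Proposition 4 is $wT/64000\ge T^2=\Omega((m/\log m)^{2/3})$. The number of queries exceeds $LT^3/100=\Omega(m)$. ∎
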